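\documentclass[preprint,12pt]{elsarticle}
\usepackage{dsfont}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathds{E}}
\newcommand{\R}{\mathds{R}}
\newcommand{\C}{\mathds{C}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\begin{frontmatter}
\title{A M\"untz theorem for stochastic minimum-energy control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how dense the spectrum of a backward stochastic system of parabolic type can be, if finitely many inputs of finite energy are to connect the origin with every square-integrable terminal state. The drift operator is self-adjoint with eigenvalues $\lambda_k$, and $d$ Brownian motions act through bounded noise operators. If these operators are self-adjoint and commute with each other and with the drift, then $\sum(\log\lambda_k)^d/\lambda_k^{d+1}<\infty$ is necessary. Under a spacing assumption on the eigenvalues it is also sufficient, with one input and suitably chosen, arbitrarily small noise operators, and we give the minimum-energy control. For $d=0$ this is the condition of M\"untz. Without commutativity, controllability in every time requires $\log k=o(\lambda_k\log\log\lambda_k/\log\lambda_k)$, and under a doubling assumption this threshold is attained as well.
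\end{abstract}
\end{frontmatter}

\section{Introduction}
The {\it minimum-energy control} problem of Kalman~\cite{kalman} asks for the cheapest input that moves a linear system between two given states. Its stochastic version, where the target is a random variable, was solved by Gashi~\cite{gashi} for systems that are {\it exactly controllable} in the sense of Peng~\cite{peng} (see also~\cite{liupeng},~\cite{wyyy},~\cite{bsx},~\cite{sun},~\cite{luwang}). The control in~\cite{gashi} is split into a part $z$, which produces the randomness of the target, and a free part $v$. Since $z$ also enters the drift, it can carry the effect of $v$ to modes that $v$ could not control in a deterministic system. It is natural to ask how much can be gained in this way.\\

The question has a sharp form when there are infinitely many modes, with decay rates $\lambda_k\to\infty$, and $v$ has finitely many components. For deterministic systems the answer is the condition of M\"untz, $\sum1/\lambda_k<\infty$. It is necessary for null controllability, and under a gap assumption it is sufficient with one suitable input. This is the basis of the {\it moment method} of Fattorini and Russell~\cite{FR} (see also~\cite{schwartz},~\cite{AI},~\cite{ABGT}). It rules out the heat equation in every dimension $N\geq2$. The controllability results for backward stochastic parabolic equations in~\cite{BRT},~\cite{TZ},~\cite{fadili} use a control distributed over an open set, and hence infinitely many inputs. We do not know of a stochastic counterpart of the M\"untz condition in the literature.\\

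In this paper we find this counterpart. Let there be $d$ Brownian motions, and let the noise operators, through which $z$ enters the drift, be bounded, self-adjoint, and commute with each other and with the drift. We prove that
\begin{equation}
\sum_{k}\frac{(\log\lambda_k)^d}{\lambda_k^{d+1}}<\infty\label{muntz}
\end{equation}
is necessary for controllability, whatever the time and the finite number of inputs. Conversely, if \eqref{muntz} and a spacing assumption hold, then there are arbitrarily small noise operators of this kind for which one input suffices in every time. Thus each Brownian motion is worth two space dimensions. For the heat equation on a flat torus the exact threshold is $N\leq2d+1$ ($d\geq1$), and in this range almost every choice of the modal noise coefficients works. For general bounded noise operators we find a different threshold, which does not depend on $d$ and is attained under a doubling assumption.\\

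The next section turns the control problem into an interpolation problem for entire functions of $d+1$ variables. The zeros of such functions are not isolated, so the classical proof of necessity, which counts zeros, is not available. In Section~\ref{necsec} we instead bound the size of a zero hypersurface, and then the number of points on it at which interpolation is affordable. Section~\ref{minsec} contains the converse and the minimum-energy control. Section~\ref{ncsec} treats noise operators that need not commute.

\section{Problem formulation}
Let $W=(W_1,\dots,W_d)$, $d\geq1$, be a standard Brownian motion on a complete probability space $(\Omega,\mathcal{F},\mathds{P})$, and let $(\mathcal{F}_t)$ be its augmented filtration. We write $L^2_{\mathcal{F}}(0,T;\R^m)$ for the space of adapted processes with $\|v\|^2\equiv\E\int_0^T|v(t)|^2dt<\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.\\

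Let $H$ be a real Hilbert space, and $A$ a self-adjoint operator with an orthonormal basis of eigenvectors $\phi_k$ and eigenvalues $\lambda_1\leq\lambda_2\leq\dots\to\infty$. Let $G_1,\dots,G_d:H\to H$ and $F:\R^m\to H$ be bounded operators. Consider the system
\begin{equation}
\left\{
\begin{array}{l}
\displaystyle dx(t)=\Big[Ax(t)+Fv(t)+\sum_{i=1}^dG_iz_i(t)\Big]dt+\sum_{i=1}^dz_i(t)dW_i(t),\\[3mm]
\displaystyle x(T)=\xi\in L^2(\Omega,\mathcal{F}_T,\mathds{P};H).
\end{array}\right.\label{sys}
\end{equation}
This is the reduced system of~\cite{gashi}, in a Hilbert space and without a state term in the diffusion. For given $\xi$ and $v\in L^2_{\mathcal{F}}(0,T;\R^m)$ it has a unique mild solution $(x,z)$ (see~\cite{hupeng}). Hence $v$ is the only free input. Let $\mathcal{A}_\xi$ be the set of those $v$ for which $x(0)=0$.\\

{\bf Minimum-energy control problem.} {\it For a given $\xi$, find the input $v\in\mathcal{A}_\xi$ that minimizes $J(v)=\E\int_0^T|v(t)|^2dt$.}

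\begin{definition}
System \eqref{sys} is called controllable at time $T$ if $\mathcal{A}_\xi$ is not empty for any $\xi\in L^2(\Omega,\mathcal{F}_T,\mathds{P};H)$.
\end{definition}

This is exact controllability from the origin, which is also known as null controllability of the backward equation. Adding a constant to $A$ does not affect it, so we assume that $\lambda_1\geq e^2$.\\

For $y\in H$, let $Y$ solve $dY=-AYdt-\sum_iG_i^*YdW_i$, $Y(0)=y$. By It\^o's product rule,
\begin{equation}
\E\langle\xi,Y(T)\rangle-\langle x(0),y\rangle=\E\int_0^Tv(t)\cdot F^*Y(t)dt.\label{dual}
\end{equation}
By the range inclusion lemma of Douglas, controllability at time $T$ is equivalent to
\begin{equation}
\E\|Y(T)\|^2\leq C\,\E\int_0^T|F^*Y(t)|^2dt\quad\mbox{for all }y\in H.\label{obs}
\end{equation}
In this case $\mathcal{A}_\xi$ contains an input with $J(v)\leq C\,\E\|\xi\|^2$.\\

The following assumptions are used only where they are named.\\
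\\
{\bf (A1)} The operators $G_i$ are self-adjoint, commute with each other, and leave the eigenspaces of $A$ invariant.\\
\\
{\bf (A2)} There are $c>0$ and $\gamma\in(0,1)$ such that $\lambda_j-\lambda_k\geq c\lambda_k(j-k)/j$ whenever $k$ is large and $j-k\geq\lambda_k^{d-\gamma}$.\\
\\
{\bf (A3)} There is $\gamma\in(0,1)$ such that $\#\{k:\lambda\leq\lambda_k\leq\lambda+1\}\leq C\lambda^{d-\gamma}$ for all $\lambda\geq1$.\\
\\
Assumption A2 takes the place of the gap condition of~\cite{FR}, and it allows unbounded multiplicities. It holds, for example, if $\lambda_k=k^{1/(d+1)}(\log k)^b$ for large $k$, in which case \eqref{muntz} means that $b>1$. Assumption A3 implies \eqref{muntz}.\\

We now reformulate the problem under A1. The basis can be chosen so that $G_i\phi_k=g_{k,i}\phi_k$, where $(g_k)$ is a bounded sequence in $\R^d$. Conversely, each bounded sequence defines operators that satisfy A1. Put
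\[
p_k\equiv(\lambda_k,g_k),\qquad b_k\equiv F^*\phi_k,\qquad\Phi_k(t)\equiv e^{-\lambda_kt-g_k\cdot W(t)-|g_k|^2t/2}.
\]
By \eqref{dual}, an input $v$ belongs to $\mathcal{A}_\xi$ if and only if
\begin{equation}
\E\int_0^T\Phi_k(t)\,b_k\cdot v(t)dt=\E[\Phi_k(T)\langle\xi,\phi_k\rangle],\quad k\geq1.\label{moment}
\end{equation}
The left-hand side equals $b_k\cdot\widehat v(p_k)$, where
\[
\widehat v(\lambda,g)\equiv\E\int_0^Tv(t)e^{-\lambda t-g\cdot W(t)-(g\cdot g)t/2}dt,\qquad(\lambda,g)\in\C\times\C^d,
\]
and the dot product is bilinear. This is the Laplace transform in time combined with the transform of Bargmann~\cite{bargmann} in the noise.

\begin{proposition}\label{pw}
(a) For $v\in L^2_{\mathcal{F}}(0,T;\C)$ the function $\widehat v$ is entire, and $|\widehat v(\lambda,g)|\leq\sqrt T\,e^{T|g|^2/2}\|v\|$ when $\re\lambda\geq0$.

(b) Let the functions $h_\beta$, $\beta\in\mathds{N}_0^d$, be such that $\sum_\beta\beta!\int_0^T|h_\beta(t)|^2t^{-|\beta|}dt$ is finite. Then this sum equals $\|v\|^2$ for a process $v\in L^2_{\mathcal{F}}(0,T;\C)$ with
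\[
\widehat v(\lambda,g)=\sum_\beta g^\beta\int_0^Te^{-\lambda t}h_\beta(t)dt.
\]
\end{proposition}
{\bf Proof.} We have $e^{-g\cdot W(t)-(g\cdot g)t/2}=\sum_\beta g^\beta\mathcal{H}_\beta(t)/\beta!$, where the $\mathcal{H}_\beta(t)$ are Hermite polynomials in $W(t)$. They are orthogonal, and $\E\mathcal{H}_\beta(t)^2=\beta!\,t^{|\beta|}$. The mean square of the series is therefore $e^{|g|^2t}$, which gives (a). For (b), take $v(t)=\sum_\beta h_\beta(t)t^{-|\beta|}\mathcal{H}_\beta(t)$.\qed

\section{The M\"untz condition}\label{necsec}
In this section we prove that \eqref{muntz} is necessary. Let $f\not\equiv0$ be an entire function on $\C\times\C^d$, and let $u(\lambda,s)$ be the mean of $\log|f(\lambda,g)|$ over the sphere $|g|=e^s$. This mean is convex and nondecreasing in $s$. We denote its right derivative in $s$ by $\nu(\lambda,s)$. For $n\geq1$ put
\[
U_n\equiv\{e^{n+\zeta}:|\zeta-1/2|<1\},
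\]
which lies in the sector $|\arg\lambda|<1$. Let $Z_n(g)$ be the number of zeros of $f(\cdot,g)$ in $U_n$. We measure the zero set of $f$ at the scale $e^n$ by
\begin{equation}
\Theta_n(f)\equiv\int_{|g|\leq2}Z_n(g)dg+n\int_{|\zeta-1/2|<1}\nu(e^{n+\zeta},n/20)d\zeta,\label{theta}
\end{equation}
where $dg$ and $d\zeta$ are Lebesgue measures. Two lemmas are needed. The first is a Blaschke condition for these quantities.

\begin{lemma}\label{blaschke}
Let $f(\cdot,0)\not\equiv0$, and let $\log|f(\lambda,g)|\leq C_0(1+|g|^2)$ for $\re\lambda\geq0$. Then $\sum_ne^{-n}\Theta_n(f)<\infty$.
\end{lemma}
{\bf Proof.} ({\it The first term of \eqref{theta}}) Choose $\lambda_0>0$ with $f(\lambda_0,0)\neq0$. For $|g|\leq2$, Jensen's inequality in the right half-plane gives
\[
\sum_{\re\lambda>0,\ f(\lambda,g)=0}\log\left|\frac{\lambda+\lambda_0}{\lambda-\lambda_0}\right|\leq C-\log|f(\lambda_0,g)|.
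\]
A zero in $U_n$ contributes at least $ce^{-n}$, and the sets $U_n$ have bounded overlap. The right-hand side is integrable over $|g|\leq2$, which settles this term.\\

({\it A convexity inequality}) For a subharmonic function $U$ of $t+i\vartheta\in\C$, put
\[
a_U(t)\equiv e^{-t}\int_{-\pi/2}^{\pi/2}U(t+i\vartheta)\cos\vartheta\,d\vartheta.
\]
If $U\leq0$ on $[t_1,t_2]\times[-\pi/2,\pi/2]$, then $a_U$ is a convex function of $e^{-2t}$ for $t\in[t_1,t_2]$. This fact is classical (see~\cite{ahlfors}). For smooth $U$, two integrations by parts give
\[
(e^ta_U)''-e^ta_U\geq-U(t+i\pi/2)-U(t-i\pi/2)\geq0,
\]
which is the stated convexity. The general case follows by mollification. On an interval $[t-1,t+1]$ we obtain
\begin{equation}
a_U(t)-a_U(t+1)\leq e^{-2}[a_U(t-1)-a_U(t)].\label{three}
\end{equation}

Now put
\[
a(t,s)\equiv e^{-t}\int_{-\pi/2}^{\pi/2}u(e^{t+i\vartheta},s)\cos\vartheta\,d\vartheta.
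\]
For $U(\zeta)=\log|f(e^\zeta,0)|-C_0$, the function $a_U$ is convex and nonpositive in $e^{-2t}\in(0,\infty)$, and hence nondecreasing in $t$. Since $\log|f(\lambda,0)|\leq u(\lambda,s)\leq C_0(1+e^{2s})$, it follows that
\begin{equation}
|a(t,s)|\leq C\quad\mbox{for }t\geq0,\ s\leq t/3.\label{abound}
\end{equation}
Fix $t\geq1$, $s$, and $\Delta\geq0$ with $s+\Delta\leq t/3$. The function $\zeta\mapsto u(e^\zeta,s-\Delta(\re\zeta-t))$ is subharmonic, because it is the mean of $\log|f(e^\zeta,e^{s-\Delta(\zeta-t)}\omega)|$ over unit vectors $\omega\in\C^d$. We subtract $C_0(1+e^{2t/3})$ from it and apply \eqref{three}. This gives
\begin{equation}
a(t,s)-a(t+1,s-\Delta)\leq e^{-2}[a(t-1,s+\Delta)-a(t,s)]+Ce^{-t/3}.\label{tilt}
\end{equation}

({\it The second term of \eqref{theta}}) Fix $M>0$, and put
\[
\alpha(t,\kappa)\equiv a(t,\kappa t),\qquad I(\kappa)\equiv\int_0^M\alpha(t,\kappa)dt,\qquad0\leq\kappa\leq1/3.
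\]
The function $I$ is finite, convex and nondecreasing. Let $0<h\leq\kappa$ and $\kappa+2h<1/3$. For $t\geq1/h$ we have $(\kappa+h)t\leq(\kappa+2h)(t-1)$. Since $a$ is nondecreasing in $s$, inequality \eqref{tilt} with $s=\kappa t$ and $\Delta=ht$ gives
\[
\alpha(t,\kappa)-\alpha(t+1,\kappa-h)\leq e^{-2}[\alpha(t-1,\kappa+2h)-\alpha(t,\kappa)]+Ce^{-t/3}.
\]
We integrate in $t$, and use \eqref{abound} for the range $t\leq1/h$ and for the unit shifts. Then
\[
I(\kappa)-I(\kappa-h)\leq e^{-2}[I(\kappa+2h)-I(\kappa)]+C/h,
\]
where $C$ does not depend on $M$, $\kappa$ or $h$. By convexity, the right derivative of $I$ satisfies
\[
I'(\kappa)\leq2e^{-2}I'(\kappa+3h)+C/h^2,\qquad0\leq\kappa<1/3-3h.
\]
We iterate this from $\kappa=1/10$, with $h_j=(2/3)^j/50$, $j\geq0$. The arguments stay below $3/10$, and $I'(3/10)$ is finite. Since $2e^{-2}(3/2)^2<1$, we get $I'(1/10)\leq C$, uniformly in $M$. Letting $M\to\infty$ gives
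\[
\int_0^\infty te^{-t}\int_{-\pi/2}^{\pi/2}\nu(e^{t+i\vartheta},t/10)\cos\vartheta\,d\vartheta\,dt<\infty.
\]
If $e^{t+i\vartheta}\in U_n$, then $|t-n|\leq3/2$, $t/10\geq n/20$ and $\cos\vartheta\geq1/2$. As $\nu$ is nonnegative and nondecreasing in $s$, the conclusion follows.\qed\\

The second lemma counts interpolation points on a hypersurface. The use of Lelong's volume bound to count points goes back to Bombieri~\cite{bombieri}, and our upper estimate is a form of the Chern--Levine--Nirenberg inequality. We write $dd^c=(i/\pi)\partial\bar\partial$. The facts on positive currents that we use are in Chapter III of~\cite{demailly}.

\begin{lemma}\label{count}
For each $K>0$ there are $C$ and $n_0$, depending only on $K$ and $d$, with the following property. Let $n\geq n_0$, and let an entire function $f\not\equiv0$ vanish at points $\pi_1,\dots,\pi_q$ of $[e^n,e^{n+1}]\times\{|g|\leq K\}$. Let $h_1,\dots,h_q$ be entire functions such that $h_l(\pi_j)=\delta_{lj}$ and
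\[
\sum_l|h_l|^2\leq\exp(Ke^n)\quad\mbox{on }U_n\times\{|g|\leq e^{n/20}\}.
\]
Then $q\leq C(e^n/n)^d\,\Theta_n(f)$.
\end{lemma}
{\bf Proof.} We use the coordinates $(\zeta,g)$, where $\lambda=e^{n+\zeta}$, so that the points $\pi_l$ have $\zeta\in[0,1]$. Let $V$ be the zero set of $f$, which has pure dimension $d$. Fix a smooth plurisubharmonic function $\ell(g)\geq0$ that equals $\log|g|$ for $|g|\geq2$. Put
\[
\rho\equiv|\zeta-1/2|^2+\frac{20}{n}\ell(g),\qquad\varphi\equiv\log\Big(1+|\zeta|^2+|g|^2+\sum_l|h_l|^2\Big).
\]
For large $n$, the set $\{\rho<1\}$ lies in $\{|\zeta-1/2|<1,\ |g|<e^{n/20}\}$. On it we have $0\leq\varphi\leq D\equiv Ce^n$.\\

({\it Lower bound}) The graph $\Gamma$ of $(h_1,\dots,h_q)$ over $V$ is an analytic set of pure dimension $d$ in $\C^{1+d+q}$, whose coordinates we denote by $w$. Consider the balls of radius $1/10$ around the $q$ points of $\Gamma$ that lie over the $\pi_l$. They are disjoint, since $h_l(\pi_j)=\delta_{lj}$. For large $n$ they lie over $\{\rho<1/2\}$. On them $|w|\leq K+3$, and thus $dd^c\log(1+|w|^2)\geq c\,dd^c|w|^2$.

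By Lelong's theorem, the integral of $(dd^c|w|^2)^d$ over the part of $\Gamma$ in a ball of radius $\varepsilon$ centred on $\Gamma$ is at least $c_d\varepsilon^{2d}$, whatever the ambient dimension. Hence
\begin{equation}
q\leq C\int_{V\cap\{\rho<1/2\}}(dd^c\varphi)^d.\label{lower}
\end{equation}

({\it Upper bound}) On $\{\rho<1\}$, the plurisubharmonic function $\psi\equiv\max\{\varphi,4D(\rho-1/2)\}$ equals $\varphi$ where $\rho<1/2$, and equals $4D(\rho-1/2)$ where $\rho>3/4$. By positivity and Stokes' theorem,
\begin{equation}
\int_{V\cap\{\rho<1/2\}}(dd^c\varphi)^d\leq\int_{V\cap\{\rho<1\}}(dd^c\psi)^d=(4D)^d\int_{V\cap\{\rho<1\}}(dd^c\rho)^d.\label{cln}
\end{equation}
By the Poincar\'e--Lelong formula, the current of integration over $V$ is at most $dd^c\log|f|$. Moreover,
\[
(dd^c\rho)^d=(20/n)^d(dd^c\ell)^d+d\,(20/n)^{d-1}dd^c|\zeta|^2\wedge(dd^c\ell)^{d-1}.
\]
The form $(dd^c\ell)^d$ is a bounded volume form in $g$, supported in $|g|\leq2$. By Fubini's theorem, the first term contributes at most $Cn^{-d}\int_{|g|\leq2}Z_n(g)dg$ to the last integral in \eqref{cln}. In the second term only the derivatives of $\log|f|$ in $g$ appear. For almost every $\lambda$, Stokes' theorem and the Lelong--Jensen formula give
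\[
\int_{|g|<e^s}dd^c\log|f(\lambda,\cdot)|\wedge(dd^c\ell)^{d-1}\leq\nu(\lambda,s),\qquad e^s>2.
\]
Therefore the last integral in \eqref{cln} is at most $Cn^{-d}\Theta_n(f)$. The conclusion follows from \eqref{lower}.\qed

\begin{theorem}\label{nec}
(Necessity) Let A1 hold, and let \eqref{sys} be controllable at some time $T$ with some finite number $m$ of inputs. Then \eqref{muntz} holds. Moreover, the multiplicity of an eigenvalue $\lambda$ of $A$ is at most $C(\lambda/\log\lambda)^d$.
\end{theorem}
{\bf Proof.} Take $\xi=e^{\lambda_kT}\phi_k$. By \eqref{moment}, there are inputs $v_k$ with $\|v_k\|\leq Ce^{\lambda_kT}$, whose transforms $f_k\equiv\widehat v_k$ take values in $\C^m$ and satisfy
\begin{equation}
b_j\cdot f_k(p_j)=\delta_{jk}.\label{vecint}
\end{equation}

({\it A hypersurface through the spectrum}) Let $r\geq1$ be the largest rank, over all points $p$, of the family $(f_k(p))_{k\geq1}$. Choose indices $k_1,\dots,k_r$ and an $r\times r$ minor $f\not\equiv0$ of the matrix $(f_{k_1},\dots,f_{k_r})$. Let $j$ be any other index. If $f(p_j)\neq0$, then $f_j(p_j)$ is a linear combination of the vectors $f_{k_i}(p_j)$, which contradicts \eqref{vecint}. Hence $f(p_j)=0$ for all large $j$.

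After a fixed translation of the variable $g$, we have $f(\cdot,0)\not\equiv0$. By Proposition~\ref{pw}(a), Lemma~\ref{blaschke} applies to $f$.\\

({\it Scalar interpolation}) Put $S_n\equiv\{k:e^n\leq\lambda_k<e^{n+1}\}$. Let $S\subset S_n$ have $s$ elements, where $1\leq s\leq\exp(e^n)$, and let $q\equiv\lceil s/m\rceil$. Consider the matrices $X_i\equiv(f_{k,i}(p_j))_{j,k\in S}$, $i=1,\dots,m$. By \eqref{vecint},
\[
\sum_{i=1}^m\mbox{diag}(b_{j,i})\,X_i=I.
\]
The $b_j$ are bounded, and $m(q-1)+1\leq s$. By Weyl's inequality for singular values, the $q$-th singular value of some $X_i$ is at least $c$. There is thus a $q$-dimensional subspace of $\C^S$ in which each vector $\eta$ has the form $X_i\theta$ with $|\theta|\leq C|\eta|$.

Choose a $q\times q$ minor of largest modulus in a basis matrix of this subspace. By Cramer's rule, there is a basis $\eta^{(1)},\dots,\eta^{(q)}$ that forms the identity matrix in the $q$ chosen rows, and whose entries have modulus at most one. The corresponding functions $h_l\equiv\sum_{k\in S}\theta^{(l)}_kf_{k,i}$ take the values $\delta_{lj}$ at the $q$ chosen points. By Proposition~\ref{pw}(a),
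\[
\sum_l|h_l|^2\leq Cs^3\exp(Ce^n)\leq\exp(Ce^n)\quad\mbox{on }U_n\times\{|g|\leq e^{n/20}\}.
\]

({\it Summation}) For large $n$, Lemma~\ref{count} gives $s\leq C(e^n/n)^d\Theta_n(f)$. By Lemma~\ref{blaschke} this bound is $o(e^{n(d+1)})$. Hence $\#S_n<\exp(e^n)$ for large $n$, and we may take $S=S_n$. It follows that
\[
\sum_n\#S_n\,\frac{n^d}{e^{n(d+1)}}\leq C+C\sum_ne^{-n}\Theta_n(f)<\infty,
\]
which is \eqref{muntz}. Finally, let $S$ be the set of indices of one eigenvalue $\lambda_*$, and apply Lemma~\ref{count} to the function $\lambda-\lambda_*$ in place of $f$. For this function $\Theta_n\leq C$, which gives the bound on the multiplicity.\qed

\section{Minimum-energy control}\label{minsec}
In this section we show that \eqref{muntz} is sharp, and we solve the minimum-energy control problem. The aim is to establish the following property of the sequence $(p_k)$.\\
\\
{\bf (B)} For each $T>0$ and $\varepsilon>0$ there are $\psi_k\in L^2_{\mathcal{F}}(0,T;\R)$ such that $\E\int_0^T\Phi_j\psi_k\,dt=\delta_{jk}$ and $\|\psi_k\|\leq C_{T,\varepsilon}e^{\varepsilon\lambda_k}$.\\
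\\
Throughout the section we write $r\equiv1+|\lambda|+|g|^2$. The next lemma adapts the multiplier technique of the classical moment method.

\begin{lemma}\label{glue}
Let $w\geq0$ be nondecreasing with $\int_1^\infty w(r)r^{-2}dr<\infty$, and let $q_k=o(\lambda_k)$ be positive integers. Suppose that there are entire functions $f_k$ with
\begin{equation}
f_k(p_j)=\delta_{jk},\qquad|f_k(\lambda,g)|\leq e^{w(r)}\,[e(1+r/\lambda_k)]^{q_k}.\label{growth}
\end{equation}
Then B holds. It also holds for the points $(\lambda_k,\sigma g_k)$, for any $\sigma>0$.
\end{lemma}
{\bf Proof.} The functions $f_k(\lambda,g/\sigma)$ satisfy a bound of the same form, so we may take $\sigma=1$. Fix $\delta>0$ with $4\delta<\min\{T,\varepsilon\}$, and put $\kappa\equiv\delta/(4e)$. We have $w(r)=o(r)$ and $w(r)\leq w(2|\lambda|)+w(2+2|g|^2)$. Together with $q_k=o(\lambda_k)$, this gives
\[
|f_k(\lambda,g)|\leq Ce^{w(2|\lambda|)}[e(1+|\lambda|/\lambda_k)]^{q_k}e^{\kappa|g|^2},
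\]
where $C$ does not depend on $k$. Write $f_k=\sum_\beta f_{k,\beta}(\lambda)g^\beta$. By Cauchy's estimates,
\[
|f_{k,\beta}(\lambda)|\leq Ce^{w(2|\lambda|)}[e(1+|\lambda|/\lambda_k)]^{q_k}\frac{(\delta/2)^{|\beta|/2}}{\sqrt{\beta!}}.
\]
In particular, $f_{k,\beta}$ has exponential type zero.

By the Paley--Wiener construction (Section IV.D of~\cite{koosis}), there is a probability density on $[\delta,2\delta]$ whose Laplace transform $\chi$ satisfies $|\chi(i\tau)|\leq Ce^{-w(2|\tau|)}/(1+|\tau|)$ for real $\tau$. Put
\[
\chi_k(\lambda)\equiv\chi(\lambda)\left(\frac{1-e^{-\delta\lambda/q_k}}{\delta\lambda/q_k}\right)^{q_k}.
\]
This is the Laplace transform of a probability density on $[\delta,3\delta]$, and so $\chi_k(\lambda_k)\geq e^{-3\delta\lambda_k}$. On the imaginary axis, the second factor times $(1+|\lambda|/\lambda_k)^{q_k}$ has modulus at most $(1+2q_k/(\delta\lambda_k))^{q_k}=e^{o(\lambda_k)}$.

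By the Paley--Wiener theorem, $\chi_kf_{k,\beta}/\chi_k(\lambda_k)$ is the Laplace transform of a function $h_\beta$ that is supported in $[\delta,3\delta]$ and satisfies
\[
\int|h_\beta|^2dt\leq Ce^{8\delta\lambda_k}(\delta/2)^{|\beta|}/\beta!.
\]
Proposition~\ref{pw}(b) now gives a process of norm at most $Ce^{4\delta\lambda_k}$ with the transform $\chi_kf_k/\chi_k(\lambda_k)$. Its real part is the required $\psi_k$.\qed

\begin{theorem}\label{suf}
(Sufficiency) Let $\sigma>0$.

(a) If \eqref{muntz} and A2 hold, then there are $g_k\in[0,\sigma]^d$ for which B holds.

(b) If A3 holds, and the $g_k$ are drawn independently and uniformly from $[0,\sigma]^d$, then B holds for almost every draw.
\end{theorem}
{\bf Proof.} By Lemma~\ref{glue}, it is enough to take $\sigma=1$ and to construct functions that satisfy \eqref{growth}. As before, $S_n\equiv\{k:e^n\leq\lambda_k<e^{n+1}\}$, where $n\geq2$.\\

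({\it Part (a): the choice of $g_k$}) Put
\[
N_n\equiv\#\{k:\lambda_k<e^{n+1}\},\qquad\delta_n\equiv N_nn^de^{-n(d+1)}+n^{-2}.
\]
By \eqref{muntz}, $\sum\delta_n<\infty$. Choose $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$ and $\sum\delta_n\varepsilon_n^{-d}<\infty$. Define
\[
M_n\equiv\lceil\delta_n\varepsilon_n^{-d}e^n/n\rceil,\qquad B_n\equiv\lceil\varepsilon_ne^n/n\rceil,\qquad P_n\equiv M_nB_n^{d-1}.
\]
Then
\begin{equation}
\sum_nnM_ne^{-n}<\infty,\quad nB_n=o(e^n),\quad\frac{N_n}{P_n}\leq\varepsilon_ne^n,\quad P_n\geq\frac{e^{nd}}{n^{d+2}}.\label{sizes}
\end{equation}
Divide $S_n$ into classes according to the residue of $k$ modulo $P_n$. Each class has at most $\varepsilon_ne^n+1$ elements. For large $n$, A2 and \eqref{sizes} show that two indices of $S_n$ that differ by $iP_n$ have eigenvalues at a distance of at least $ci/\varepsilon_n$. For the finitely many remaining $n$, we increase $M_n$ so that each class has at most one element. Since $j!/x^j\geq e^{-x}$ for $x>0$, each $k\in S_n$ satisfies
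\begin{equation}
\prod_{l\sim k}\frac{|\lambda_k-\lambda_l|}{e^n}\geq\exp(-C\varepsilon_ne^n),\label{class}
\end{equation}
where $l\sim k$ runs over the other elements of the class of $k$.

Label the classes of $S_n$ by $(j_1,\dots,j_d)\in\{1,\dots,M_n\}\times\{1,\dots,B_n\}^{d-1}$. For $k$ in the class with this label, put
\[
g_k\equiv\big(c_{n,j_1}(e^n/\lambda_k)^n,\ j_2/B_n,\ \dots,\ j_d/B_n\big),
\]
where the numbers $c_{n,j}\in[1/2,1]$ are chosen below. Then $p_k$ is a zero of $u_{n,j_1}$, where
\[
u_{n,j}(\lambda,g)\equiv1-g^{(1)}(\lambda/e^n)^n/c_{n,j},\qquad1\leq j\leq M_n,
\]
and $g^{(i)}$ denotes the $i$-th coordinate of $g$.

Draw the $c_{n,j}$ independently and uniformly. If $k\in S_n$ has first label $j_1$, and $(s,j)\neq(n,j_1)$, then $|u_{s,j}(p_k)|<\tau$ with probability at most $4\tau$. There are $O(e^{(d+2)n})$ such triples $(k,s,j)$ with $s\leq n+1$. By the Borel--Cantelli lemma, we can fix the $c_{n,j}$ so that all these triples satisfy
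\begin{equation}
|u_{s,j}(p_k)|\geq e^{-Cn}.\label{sep}
\end{equation}

({\it Part (a): the interpolating functions}) For $k\in S_n$ with the label $(j_1,\dots,j_d)$, put
\[
\widetilde f_k(\lambda,g)\equiv\prod_{(s,j)\neq(n,j_1)}u_{s,j}(\lambda,g)\ \prod_{i=2}^d\ \prod_{j\leq B_n,\,j\neq j_i}\Big(g^{(i)}-\frac{j}{B_n}\Big)\ \prod_{l\sim k}\frac{\lambda-\lambda_l}{e^n}.
\]
We have $|u_{s,j}-1|\leq2r(r/e^s)^s\leq(r/e^{s-1})^{s+1}$. Hence the first product converges locally uniformly, and its modulus is at most $e^{w(r)}$, where
\[
w(r)\equiv\sum_sM_s\log\big(1+(r/e^{s-1})^{s+1}\big).
\]
Since $1+x^{s+1}\leq(1+x^2)^{(s+1)/2}$, we obtain $\int_0^\infty w(r)r^{-2}dr\leq C\sum_ssM_se^{-s}<\infty$. Each of the $(d-1)(B_n-1)$ factors of the second product has modulus at most $2\lambda_k(1+r/\lambda_k)$. Each factor of the third product has modulus at most $e(1+r/\lambda_k)$.

The function $\widetilde f_k$ vanishes at every $p_l$ with $l\neq k$. It remains to bound it from below at $p_k$. For $s\geq n+2$ we have $|u_{s,j}(p_k)-1|\leq2e^{-s}$, so the product of these factors is at least a positive constant. The number of factors with $s\leq n+1$ is $o(e^n/n)$, and they satisfy \eqref{sep}. The second product has modulus at least $B_n^{-(d-1)B_n}$, and the third satisfies \eqref{class}. By \eqref{sizes}, $|\widetilde f_k(p_k)|\geq\exp(-o(e^n))$, and the functions $f_k\equiv\widetilde f_k/\widetilde f_k(p_k)$ satisfy \eqref{growth}.\\

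({\it Part (b): polynomial interpolation}) Put $\Lambda\equiv e^{n+3}$, $\theta\equiv\gamma/(2d+2)$ and $h\equiv\Lambda^{\theta-1}$. Consider the points $y_k\equiv(\lambda_k/\Lambda,g_k)\in[0,1]^{d+1}$ with $\lambda_k<\Lambda$. There are $O(\Lambda^{d+1})$ of them. Call $y_j$, $j\neq k$, a neighbour of $y_k$ if $|y_j-y_k|<h$.

Given $g_k$, these events are independent for different $j$. By A3, the sum of their probabilities is at most $C\Lambda^\theta\Lambda^{d-\gamma}h^d=C\Lambda^{-\gamma/2}$. The probability that $y_k$ has at least $J_0$ neighbours is therefore at most $(C\Lambda^{-\gamma/2})^{J_0}$. Fix $J_0>2(d+2)/\gamma$. By the Borel--Cantelli lemma, almost surely and for all large $n$, each point has fewer than $J_0$ neighbours, and all mutual distances exceed $\Lambda^{-2d-3}$.

Let $\mathcal{T}_q$ be the Chebyshev polynomial of degree $q\equiv\lceil\Lambda^{1-\theta/2}\rceil$. Consider the following polynomial in the real variable $y$:
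\[
\frac{\mathcal{T}_q\big(1+(h^2-|y-y_k|^2)/(d+1)\big)}{\mathcal{T}_q\big(1+h^2/(d+1)\big)}\prod_{y_j\ {\rm neighbour\ of}\ y_k}\frac{|y-y_j|^2}{|y_k-y_j|^2}.
\]
It equals one at $y_k$ and zero at the neighbours. Its first denominator is at least $e^{cqh}/2$, so at the remaining points it is $O(\Lambda^C\exp(-c\Lambda^{\theta/2}))$. The matrix of these values is thus within $1/2$ of the identity, in both the row-sum and the column-sum norm, for large $n$.

By inverting this matrix, we obtain polynomials $L_{n,k}(\lambda,g)$ with $L_{n,k}(p_j)=\delta_{jk}$ whenever $\lambda_j,\lambda_k<e^{n+3}$. For complex arguments they are bounded by $\Lambda^C(Cr)^{2q+2J_0}$. Hence there is $n_0$ such that
\[
|L_{n,k}|\leq[e(1+r/e^{n+3})]^{a_n},\qquad a_n\equiv\lceil e^{(1-\theta/3)n}\rceil,\qquad n\geq n_0.
\]

({\it Part (b): the higher modes}) For $s\geq n_0$, put
\[
Q_s\equiv1-\sum_{k\in S_s}(\lambda/\lambda_k)^{5a_s}L_{s,k}.
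\]
This polynomial vanishes at $p_k$ for all $k\in S_s$. We enlarge $n_0$ so that $\#S_s\leq e^{a_s}$ and $e^s\geq d+1$ for $s\geq n_0$. With $x_s\equiv r/e^s$, we then have
\[
|Q_s-1|\leq[e^2x_s^5(1+x_s)]^{a_s},
\]
which is at most $e^{-a_s}$ when $x_s\leq1/e$. Any product of the $Q_s$ therefore converges locally uniformly, and its modulus is at most $e^{w(r)}$, where
\[
w(r)\equiv\sum_sa_s\log\big(1+e^2x_s^5(1+x_s)\big),\qquad\int_0^\infty\frac{w(r)}{r^2}dr=C\sum_sa_se^{-s}<\infty.
\]
Given $k$, let $n\geq n_0$ be the least integer with $\lambda_k<e^{n+1}$, and put
\[
f_k\equiv L_{n,k}\prod_{s\geq n+3}\frac{Q_s}{Q_s(p_k)}.
\]
At $p_k$ we have $r\leq e^{n+2}$, so the product of the denominators is bounded below by a positive constant. Hence the functions $f_k$ satisfy \eqref{growth}.\qed\\

When B holds, we denote by $\psi_k^*$ the orthogonal projection of $\psi_k$ on the closed span of the $\Phi_j$ in $L^2_{\mathcal{F}}(0,T;\R)$. It is the only element of this span with $\E\int_0^T\Phi_j\psi_k^*dt=\delta_{jk}$ for all $j$. It thus does not depend on $\varepsilon$, and $\|\psi_k^*\|\leq C_{T,\varepsilon}e^{\varepsilon\lambda_k}$ for every $\varepsilon>0$.

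\begin{theorem}\label{energy}
(Minimum-energy control) Let $(\lambda_k)$ and $(g_k)$ be as in either part of Theorem~\ref{suf}. Let $m=1$ and $b_k\neq0$ for all $k$, and put
\[
T_0\equiv\limsup_{k\to\infty}\lambda_k^{-1}\log(1/|b_k|).
\]
Then \eqref{sys} is controllable at every time $T>T_0$, and at no time $T<T_0$. For $T>T_0$, the unique solution to the minimum-energy control problem is
\begin{equation}
v^*(t)=\sum_k\frac{\E[\Phi_k(T)\langle\xi,\phi_k\rangle]}{b_k}\,\psi_k^*(t).\label{vstar}
\end{equation}
In particular, $v^*(t)$ is a function of $t$ and $W(t)$ only.
\end{theorem}
{\bf Proof.} In both parts of Theorem~\ref{suf} we have $k\leq C\lambda_k^{d+1}$, and thus $\sum e^{-\varepsilon\lambda_k}<\infty$ for each $\varepsilon>0$. The numerator in \eqref{vstar} has modulus at most $Ce^{-\lambda_kT}(\E\|\xi\|^2)^{1/2}$. Hence the series converges absolutely in $L^2_{\mathcal{F}}(0,T;\R)$ when $T>T_0$, and its sum satisfies \eqref{moment}.

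If $v\in\mathcal{A}_\xi$, then $v-v^*$ is orthogonal to each $\Phi_k$, and hence to $v^*$. Therefore $J(v)=J(v^*)+J(v-v^*)$, which proves optimality and uniqueness. The last claim holds because $v^*$ lies in the closed span of the $\Phi_k$.

Conversely, if the system is controllable at time $T$, then \eqref{vecint} gives $1\leq C|b_k|e^{\lambda_kT}$, and so $T\geq T_0$.\qed\\

The formula for $T_0$ is the one known for deterministic systems with well separated eigenvalues (see~\cite{dolecki},~\cite{ABGT}). The choice $b_k=1/k$ gives $T_0=0$. Hence, under A2, condition \eqref{muntz} is necessary and sufficient for the existence of a controllable system \eqref{sys} that satisfies A1.

\begin{corollary}\label{heat}
(Heat equation) Let $A=-\Delta+e^2$ on a closed Riemannian manifold of dimension $N$.

(a) Let $N\geq2d+2$, or let the manifold be the round sphere of dimension $2d+1$. Then no system \eqref{sys} that satisfies A1 is controllable at any time.

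(b) Let $N\leq2d$, or let the manifold be a flat torus of dimension $2d+1$. Fix an orthonormal eigenbasis and $\sigma>0$. Then, for almost every sequence $(g_k)$ in $[0,\sigma]^d$, each single input with $b_k\neq0$ and $\log(1/|b_k|)=o(\lambda_k)$ makes \eqref{sys} controllable at every time.
\end{corollary}
{\bf Proof.} The number of eigenvalues below $\lambda$ is $c\lambda^{N/2}+O(\lambda^{(N-1)/2})$ (see~\cite{hormander}). Hence \eqref{muntz} fails for $N\geq2d+2$, and A3 holds for $N\leq2d$. On the sphere of dimension $2d+1$ the multiplicities are of order $\lambda^d$, which Theorem~\ref{nec} excludes. On a flat torus the remainder is $O(\lambda^{N/2-N/(N+1)})$ (see~\cite{landau}), and so A3 holds with $\gamma=1/4$ when $N=2d+1$. The claims now follow from Theorems~\ref{nec}--\ref{energy}.\qed

\section{Noise operators that need not commute}\label{ncsec}
As an extension, we now drop assumption A1. The spectrum can then be much denser, and the threshold becomes
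\begin{equation}
\log k=o\left(\frac{\lambda_k\log\log\lambda_k}{\log\lambda_k}\right).\label{free}
\end{equation}
We work with the inequality \eqref{obs}. Iterating the mild form of the equation for $Y$, and using It\^o's isometry, gives
\begin{equation}
\E\int_0^T|F^*Y|^2dt=\sum_{\kappa\geq0}\ \sum_{i_1,\dots,i_\kappa}\int_{\Sigma_\kappa}\big|F^*e^{-\tau_0A}G_{i_1}^*e^{-\tau_1A}\cdots G_{i_\kappa}^*e^{-\tau_\kappa A}y\big|^2d\tau,\label{chaos}
\end{equation}
where $\Sigma_\kappa\equiv\{\tau\in(0,\infty)^{\kappa+1}:\tau_0+\dots+\tau_\kappa<T\}$. We call the functions inside the modulus the {\it kernels} of order $\kappa$.

\begin{theorem}\label{nc}
(a) If \eqref{sys} is controllable at every time $T>0$, for some finite $d$ and $m$ and some bounded $G_i$ and $F$, then \eqref{free} holds.

(b) Let \eqref{free} hold, and let $\lambda_{2k}\leq C\lambda_k$ for all $k$. Then for $d=m=1$ and each $\sigma>0$ there are $F$ and an operator $G$, not necessarily self-adjoint, with $\|G\|\leq\sigma$, such that \eqref{sys} is controllable at every time $T>0$.
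\end{theorem}
{\bf Proof.} ({\it Part (a)}) Fix $T\leq1$. Let $\Lambda$ be large, put $D\equiv T\Lambda$ and $K\equiv\lceil4D/\log D\rceil$, and let $\|y\|=1$. A kernel of order $\kappa$ is holomorphic and bounded by $C^{\kappa+1}$ in the region where all $\re\tau_l>0$. The volume of $\Sigma_\kappa$ is at most $1/(\kappa+1)!$. Hence the terms of \eqref{chaos} with $\kappa>K$ add up to $o(e^{-3D})$.

For $\kappa\leq K$, divide $(0,1]^{\kappa+1}$ into the boxes $\prod_l(2^{-j_l-1},2^{-j_l}]$, $j\in\mathds{N}_0^{\kappa+1}$. Expand each kernel in a Taylor series at the centre of each box. By Cauchy's estimates, the term with the multi-index $\alpha$ on the box $j$ has $L^2$ norm at most $C^{\kappa+1}2^{-|j|/2}3^{-|\alpha|}$. The terms with $|j|+|\alpha|>20D$ thus have a total norm of at most $C^{\kappa+1}2^{-5D}$.

The coefficients of the remaining terms are linear functionals of $y$. For large $D$, their number is at most
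\[
m(K+1)d^K\binom{\lceil20D\rceil+2K+2}{2K+2}\leq\exp\left(\frac{9D\log\log D}{\log D}\right).
\]
Suppose that $\#\{k:\lambda_k\leq\Lambda\}$ exceeds this number. Then all these functionals vanish at some unit vector $y$ in the span of the corresponding $\phi_k$. For this $y$ the sum \eqref{chaos} is $o(e^{-3D})$, whereas
\[
\E\|Y(T)\|^2\geq\|\E Y(T)\|^2=\|e^{-TA}y\|^2\geq e^{-2D}.
\]
This contradicts \eqref{obs} for large $\Lambda$. Therefore
\[
\limsup_{k\to\infty}\frac{\log k\,\log\lambda_k}{\lambda_k\log\log\lambda_k}\leq9T,
\]
and \eqref{free} follows, since $T$ is arbitrary.\\

({\it Part (b): the construction}) Choose $R\geq100$ with $\lambda_{2k}\leq R\lambda_k$ for all $k$. Add a positive constant to $A$, so that $\lambda_1\geq R^2$. In this proof, $S_n\equiv\{k:R^n\leq\lambda_k<R^{n+1}\}$. The doubling assumption gives $\#S_n\geq\sum_{l<n}\#S_l$.

We arrange the modes in finite rooted trees, in stages $n=2,3,\dots$. Let $s_n$ be the number of modes of $S_n$ that were not used before stage $n$. If $s_n=0$, no tree is built. Otherwise, take the first $s_n$ vertices of the rooted $n$-ary tree in breadth-first order. Place an unused mode of $S_{2n}$ at the root, and an unused mode of $S_{n+2i}$ at each vertex that is an $i$-th child. Then attach to each of these $s_n$ vertices, as one more child, one of the $s_n$ unused modes of $S_n$.

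The earlier stages ask for at most $\sum_{n<l}s_n\leq\#S_l$ modes of $S_l$, so enough modes are always available. Each mode belongs to exactly one tree. Tree $n$ has at most $2\#S_n$ modes, and their eigenvalues lie in $[R^n,R^{3n+1})$. By \eqref{free}, its depth $K_n$ satisfies
\begin{equation}
K_n\leq2+\frac{\log\#S_n}{\log n}=o(R^n/n).\label{depth}
\end{equation}
The eigenvalues of two siblings differ by a factor of at least $R$, and so do those of two roots.

Put $G^*\phi_k\equiv\sigma R^{-n}\phi_{k'}$ if $k$ belongs to tree $n$ and has the parent $k'$, and put $G^*\phi_k\equiv0$ if $k$ is a root. A vertex of tree $n$ has at most $n+1$ children, and so $\|G\|\leq\sigma$. Put $F^*\phi_k\equiv R^{-n}$ if $k$ is the root of tree $n$, and $F^*\phi_k\equiv0$ otherwise.\\

({\it Part (b): the estimate}) Let $\mu_1<\mu_2<\dots$ have successive ratios of at least $100$, and let $\mu_1\ell\geq1$. The Gram matrix of the functions $\sqrt{2\mu_i}e^{-\mu_i\tau}$ on $(0,\ell)$ has diagonal entries of at least $1-e^{-2}$. Its other entries are at most $2\cdot10^{-|i-j|}$. Hence it is at least $\frac25I$, and the functions $e^{-\mu_i\tau}$ have a biorthogonal family on $(0,\ell)$ with norms at most $3\sqrt{\mu_i}$.

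Fix $T$. By \eqref{depth}, this applies to each set of siblings in tree $n$, with $\ell_n\equiv T/(2K_n)$, when $n$ is large. The finitely many other sets of siblings have distinct eigenvalues, and affect only the constants. It also applies, with $\ell=T/2$, to all but finitely many roots. The exponentials of all the roots form a minimal family on $(0,T/2)$, by the classical M\"untz theorem (see~\cite{schwartz}). They therefore have a biorthogonal family with norms at most $C_T\sqrt{\mu_i}$.

Let $y=\sum y_k\phi_k$ be a finite sum. The kernel of order $\kappa$ is the sum, over the modes $k$ at depth $\kappa$, of the terms
\[
y_k\,R^{-n}(\sigma R^{-n})^\kappa\prod_{l=0}^\kappa e^{-\lambda_{k_l}\tau_l},
\]
where $k$ belongs to tree $n$, and $k_0,\dots,k_\kappa=k$ is the path from the root to $k$.

Fix one such $k$. We integrate the kernel against $\prod_l\theta_l(\tau_l)$ over $(0,T/2)\times(0,\ell_n)^\kappa\subset\Sigma_\kappa$. Here $\theta_0$ is the biorthogonal function that selects $k_0$ among the roots, and $\theta_l$ is the one that selects $k_l$ among its siblings. Any other path gives a zero factor at the first place where it differs from the path of $k$. By \eqref{chaos} and \eqref{depth},
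\[
|y_k|\leq e^{Cn(K_n+1)}\Big(\E\int_0^T|F^*Y|^2dt\Big)^{1/2},\qquad n(K_n+1)=o(R^n).
\]
The span of tree $n$ is invariant under $A$ and $G^*$. Hence the solution that starts from $\phi_k$ has mean-square norm at most $Ce^{-R^nT}$ at time $T$. Since tree $n$ has $e^{o(R^n)}$ modes, the triangle inequality gives
\[
\big(\E\|Y(T)\|^2\big)^{1/2}\leq C\sum_ne^{o(R^n)-R^nT}\Big(\E\int_0^T|F^*Y|^2dt\Big)^{1/2}.
\]
The series converges, and \eqref{obs} follows by density.\qed

\section{Conclusions}
We have found the spectral limits of stochastic minimum-energy control with finitely many inputs, for a self-adjoint drift and bounded noise operators. For $d$ commuting self-adjoint noise operators, the limit is the M\"untz-type condition \eqref{muntz}. For general noise operators and arbitrarily short times, it is \eqref{free}. Both conditions are necessary with no assumption on the spacing of the eigenvalues. Both are attained with one input and arbitrarily small noise, under a spacing and a doubling assumption, respectively.

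The sufficiency results concern noise operators that are constructed or drawn at random. They do not decide whether a prescribed set of noise operators gives controllability. Such a criterion would require a version of the condensation index of~\cite{ABGT} in several variables.

\begin{thebibliography}{99}
\bibitem{ahlfors} L. V. Ahlfors, On Phragm\'en--Lindel\"of's principle, Trans. Amer. Math. Soc. 41 (1937) 1--8.
\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, L. de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, J. Funct. Anal. 267 (2014) 2077--2151.
\bibitem{AI} S. A. Avdonin, S. A. Ivanov, Families of Exponentials, Cambridge University Press, 1995.
\bibitem{BRT} V. Barbu, A. R\u{a}\c{s}canu, G. Tessitore, Carleman estimates and controllability of linear stochastic heat equations, Appl. Math. Optim. 47 (2003) 97--120.
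\bibitem{bargmann} V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Comm. Pure Appl. Math. 14 (1961) 187--214.
\bibitem{bsx} X. Bi, J. Sun, J. Xiong, Optimal control for controllable stochastic linear systems, ESAIM Control Optim. Calc. Var. 26 (2020) 98.
\bibitem{bombieri} E. Bombieri, Algebraic values of meromorphic maps, Invent. Math. 10 (1970) 267--287.
\bibitem{demailly} J.-P. Demailly, Complex Analytic and Differential Geometry, Institut Fourier, Grenoble, 2012.
\bibitem{dolecki} S. Dolecki, Observability for the one-dimensional heat equation, Studia Math. 48 (1973) 291--305.
\bibitem{fadili} M. Fadili, A noncommutative Kalman condition for null controllability of backward stochastic parabolic systems, arXiv:2608.01836 (2026).
\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal. 43 (1971) 272--292.
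\bibitem{gashi} B. Gashi, Stochastic minimum-energy control, arXiv:1410.3150 (2014).
\bibitem{hormander} L. H\"ormander, The spectral function of an elliptic operator, Acta Math. 121 (1968) 193--218.
\bibitem{hupeng} Y. Hu, S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, Stochastic Anal. Appl. 9 (1991) 445--459.
\bibitem{kalman} R. E. Kalman, Contributions to the theory of optimal control, Bol. Soc. Mat. Mexicana 5 (1960) 102--119.
\bibitem{koosis} P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.
\bibitem{landau} E. Landau, Zur analytischen Zahlentheorie der definiten quadratischen Formen, Sitzungsber. Preuss. Akad. Wiss. (1915) 458--476.
\bibitem{liupeng} F. Liu, S. Peng, On controllability for stochastic control systems when the coefficient is time-variant, J. Syst. Sci. Complex. 23 (2010) 270--278.
\bibitem{luwang} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975 (2026).
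\bibitem{peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, Progr. Natur. Sci. 4 (1994) 274--284.
\bibitem{schwartz} L. Schwartz, \'Etude des sommes d'exponentielles, 2nd ed., Hermann, 1959.
\bibitem{sun} J. Sun, Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems, arXiv:2605.28242 (2026).
\bibitem{TZ} S. Tang, X. Zhang, Null controllability for forward and backward stochastic parabolic equations, SIAM J. Control Optim. 48 (2009) 2191--2216.
\bibitem{wyyy} Y. Wang, D. Yang, J. Yong, Z. Yu, Exact controllability of linear stochastic differential equations and related problems, arXiv:1603.07789 (2016).
\end{thebibliography}
\end{document}
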